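# Global minimization of piecewise convex and piecewise star-convex functions with unknown pieces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of oracle calls needed to find a global $\varepsilon$-minimizer of a Lipschitz function on $\mathbb R^n$ that is convex, or star-convex, on each of $m$ unknown closed convex sets covering the space. For convex pieces we determine this number up to logarithmic factors for all fixed $n,m\ge2$. It is $\varepsilon^{-(n+m-3)/2}$ if $m\le n+1$ and $\varepsilon^{-n}$ if $m\ge n+2$. The upper bound is attained by a deterministic first-order method, and the lower bound holds for randomized methods. For star-convex pieces the same formula holds when $m=2$, and the exponent $n$ of general Lipschitz minimization occurs exactly when $m\ge n+2$. In between, star-convex pieces can be strictly harder: for $m=n$ their exponent is at least $n-1-O(1/\log n)$, against $n-3/2$ for convex pieces.

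**keywords:** piecewise convexity; piecewise star-convexity; global optimization; oracle complexity.

**AMS subject classifications:** 90C26, 90C60, 68Q25, 52A27.

## 1 Introduction

Suppose that a few closed convex sets cover $\mathbb R^n$ and that an objective function is convex on each of them. If the sets are given, global minimization amounts to solving a few convex programs. A method that sees only function values and subgradients is not given the sets. This paper asks how much that missing information costs.

Piecewise convex programs go back to Louveaux [13]. Ferreira, Gonçalves and Melo [7], building on [5], study the larger class of piecewise star-convex (PWSC) functions, where convexity on each piece is weakened to the star-convexity of Nesterov and Polyak [15]. Their inexact proximal point method never consults the pieces. They show that an accumulation point interior to a piece minimizes the function over that piece, and they obtain global optimality when there is only one piece. It is natural to ask what any method that is not told the pieces must pay for global optimality when there are two or more.

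The two extremes are well understood in fixed dimension. Convex functions need $O(\log(1/\varepsilon))$ oracle calls, while general Lipschitz functions need order $\varepsilon^{-n}$ calls [14]. Lee and Valiant [10] minimize star-convex functions with polylogarithmically many function values. Instance-dependent bounds for Lipschitz functions [1] remain of order $\varepsilon^{-n}$ on our classes, whose members may be flat on a ball. Van Dessel and Glineur [16] globally minimize a minimum of convex functions, but have separate access to each of them. Lin and Zhang [11] allow unknown pieces, but their objective is convex on the whole domain. We know of no earlier improvement on grid search for our problem, even for two convex pieces, and of no earlier polynomial lower bound for two pieces.

Our results concern the exponent of $1/\varepsilon$ in the number of oracle calls, for fixed dimension $n\ge2$ and a fixed number $m$ of pieces.

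| Number of pieces | Convex pieces | Star-convex pieces |
|---|---|---|
| $m=2$ | $(n-1)/2$ | $(n-1)/2$ |
| $3\le m\le n+1$ | $(n+m-3)/2$ | between $(n+m-3)/2$ and $n-1/n$ |
| $m\ge n+2$ | $n$ | $n$ |

Thus one unknown hyperplane already brings in the curse of dimensionality. Each further convex piece adds $1/2$ to the exponent, until a last jump from $n-1$ to $n$. We do not determine the star-convex exponent in the middle row. We do prove that it can differ from the convex one: for $m=n$ it is at least $n-1-O(1/\log n)$.

The upper bound for convex pieces rests on a certificate. To bound the function from below on a polytope, it suffices to linearize it along the faces of dimension $m-2$. We apply this to a multiscale version of the approximation scheme of Dudley [6] and Bronshteyn and Ivanov [2]. For two star-convex pieces we average the logarithm of the objective, an idea from [10], and add a selection rule that keeps the search close to the unknown optimal piece.

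Section 2 fixes the model, and Section 3 collects the geometric tools. Section 4 presents and analyzes the method for convex pieces. Section 5 gives the upper bounds for star-convex pieces, and Section 6 the lower bounds. Section 7 states what remains open.

## 2 Preliminaries

This section defines the function classes and the oracle, and records two standard results.

We fix $n,m\ge2$. The closed Euclidean unit ball is $B$, and $B(x,r):=x+rB$. An *$\varepsilon$-net* of a set is a finite subset that comes within distance $\varepsilon$ of each of its points. The *$k$-skeleton* of a polytope is the union of its faces of dimension at most $k$.

**Definition 2.1** ([7]) Let $\{\mathcal C_i\}_{i\in I}$ be a finite family of nonempty closed convex sets, called *pieces*, whose union is $\mathbb R^n$. A function $f$ is *PWSC* for this family if it attains its minimum on every $\mathcal C_i$, and each minimizer $x^*$ of $f$ on $\mathcal C_i$ satisfies
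$$f((1-t)x+tx^*)\le(1-t)f(x)+tf(x^*),\qquad \forall t\in[0,1],\tag{1}$$
for all $x\in\mathcal C_i$.

Let $\mathcal S_{n,m}$ be the class of 1-Lipschitz functions on $\mathbb R^n$ that have a global minimizer in $B$ and are PWSC for some family of at most $m$ pieces. Let $\mathcal K_{n,m}\subset\mathcal S_{n,m}$ be the subclass for which the family can be chosen with $f$ convex on every piece. We write $f^*:=\min f$, and call $x$ an *$\varepsilon$-minimizer* if $f(x)\le f^*+\varepsilon$.

A query at $q$ returns $f(q)$ and an element $g(q)$ of the Clarke subdifferential $\partial^cf(q)$. We set
$$\ell_q(x):=f(q)+g(q)^\top(x-q).$$
For a class $\mathcal F$, let $\operatorname{Comp}(\mathcal F,\varepsilon)$ be the least $N$ such that some randomized method with at most $N$ queries returns an $\varepsilon$-minimizer with probability at least $2/3$, for every $f\in\mathcal F$ and every selection $g$. Only queries are counted.

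Throughout, $\varepsilon$ is sufficiently small and $L:=\log(1/\varepsilon)$. Implied constants depend only on $n$ and $m$, and $\widetilde O$, $\widetilde\Theta$ also hide powers of $L$. For upper bounds it suffices to find an $O(\varepsilon)$-minimizer. Querying an $\varepsilon$-net of $B$ gives
$$\operatorname{Comp}(\mathcal K_{n,m},\varepsilon)\le\operatorname{Comp}(\mathcal S_{n,m},\varepsilon)=O(\varepsilon^{-n}).\tag{2}$$

**Theorem 2.1** ([4, Theorem 2.5.1]) *Let $f$ be Lipschitz and let $\mathcal N$ be a null set. Then $\partial^cf(q)$ is the convex hull of the limits of $\nabla f(y_i)$, where $y_i\to q$ through points of differentiability outside $\mathcal N$.*

**Theorem 2.2** (see [3, Theorem 2.4]) *Let $r,\delta\in(0,1/2)$. Let $S\subset2B$ be a compact convex set that contains a ball of radius $r$ and is given by a separation oracle. Let $\phi$ be convex and 1-Lipschitz, with a first-order oracle. Within $O(\log(1/(r\delta)))$ steps, the ellipsoid method queries a point $x\in S$ with $\phi(x)\le\min_S\phi+\delta$.*

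## 3 Geometry of finite convex covers

Here we extract the consequences of having few pieces, and then prove a covering lemma for convex bodies. The first lemma is the basic-solution argument of linear programming.

**Lemma 3.1** *If at most $k+1$ closed convex sets cover the $k$-skeleton of a polytope $M$, then they cover $M$.*

*Proof* Suppose that $x\in M$ lies in none of the sets $A_0,\dots,A_k$, where repetitions are allowed. Choose affine functions $a_i$ with $a_i(x)<0$ and $a_i\ge0$ on $A_i$. The minimum of $a_0$ over the polytope
$$\{y\in M:\ a_i(y)=a_i(x),\ i=1,\dots,k\}$$
is attained at one of its vertices $q$. All $a_i(q)$ are negative, so $q$ is not covered. Hence $q$ lies in the relative interior of a face of $M$ of dimension greater than $k$. Some line through $q$ in the affine hull of this face preserves the $k$ equalities, which contradicts the choice of $q$ as a vertex. □

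This yields our certificate, which can be evaluated without knowing the pieces.

**Proposition 3.1** *Let $f\in\mathcal K_{n,m}$, let $M$ be a polytope, and let $Q$ be an $\varepsilon$-net of its $(m-2)$-skeleton. Then*
$$f(x)\ge\min_{q\in Q}\ell_q(x)-2\varepsilon,\qquad\forall x\in M.$$

*Proof* Fix $x\in M$ and call a piece $\mathcal C_i$ *far* if $x\notin\mathcal C_i+\varepsilon B$. At most $m-1$ pieces are far. By Lemma 3.1, some point of the skeleton lies outside $\mathcal C_i+\varepsilon B$ for all far pieces. Hence some $q\in Q$ has a neighborhood that meets no far piece.

Let $y$ be a point of differentiability in this neighborhood that is interior to some piece $\mathcal C_i$. Choose $x'\in\mathcal C_i$ with $\|x'-x\|\le\varepsilon$. Convexity on $\mathcal C_i$ gives
$$f(y)+\nabla f(y)^\top(x-y)\le f(x')+\varepsilon\le f(x)+2\varepsilon.$$
The boundaries of the pieces are null sets. Theorem 2.1 therefore gives $\ell_q(x)\le f(x)+2\varepsilon$. □

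The pieces may overlap and need not be polyhedra. Nevertheless, convexity can fail only along a bounded number of hyperplanes. The next lemma is in the spirit of Hoffman's theorem [8] on replacing convex covers by polyhedral ones.

**Lemma 3.2** *For $f\in\mathcal K_{n,m}$ there is a family $\mathcal H$ of at most $2^m$ hyperplanes such that $f$ is convex on each connected component of $\mathbb R^n\setminus\bigcup\mathcal H$.*

*Proof* For each nonempty intersection of pieces that has empty interior, put in $\mathcal H$ a hyperplane containing it. Let $z\notin\bigcup\mathcal H$. The intersection of the pieces containing $z$ then has an interior point $y$. For small $t>0$, the point $z+t(z-y)$ belongs to a piece $\mathcal C_i$ containing $z$. Since $y\in\operatorname{int}\mathcal C_i$, we get $z\in\operatorname{int}\mathcal C_i$. Thus $f$ is locally convex on each component, and the components are convex. □

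For star-convex pieces we use only the following property.

**Lemma 3.3** *Let $x^*$ be a global minimizer of $f\in\mathcal S_{n,m}$. If $m=2$, then (1) holds for all $x$ in a closed halfspace with $x^*$ on its boundary. If $m\le n+1$, then (1) holds for all $x$ on some ray starting at $x^*$.*

*Proof* For each of the at most $m-1$ pieces that miss $x^*$, choose $a_i$ with $a_i^\top(x-x^*)>0$ on that piece. A point $x$ with $a_i^\top(x-x^*)\le0$ for all $i$ lies in a piece containing $x^*$, so it satisfies (1). Finally, a system of at most $n$ inequalities $a_i^\top e\le0$ in $\mathbb R^n$ has a nonzero solution. □

We turn to the covering lemma. Let $\Sigma$ be the boundary of $3B$, and let $J$ be the least integer with $4^{-J}\le\varepsilon$. Fix sets $W_0\subset\dots\subset W_J=:W$, where $W_j$ is a maximal $2^{-j}$-separated subset of $\Sigma$. Then $|W_j|=O(2^{j(n-1)})$, and $W$ is a $\sqrt\varepsilon$-net of $\Sigma$ of size $O(\varepsilon^{-(n-1)/2})$. Projecting $W$ onto a convex body is the classical way to approximate its boundary [2, 6]. We use the coarser sets to fill its interior.

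**Lemma 3.4** *Let $S\subset2B$ be a nonempty compact convex set with metric projection $\pi$. Let points $p_w$, $w\in W$, satisfy $\|p_w-\pi(w)\|\le\varepsilon$. From these points alone one can construct a family of simplices with vertices among them such that:*

a) *it consists of $O(2^{j(n-1)})$ simplices of diameter $O(2^{-j})$ for each $j=0,\dots,J$;*

b) *it covers every $x$ with $B(x,3\varepsilon)\subset S$.*

*Proof* Set $M_0:=\operatorname{conv}\{p_w:w\in W_0\}$. For $1\le j\le J$ and $w\in W_j$, set
$$M_{j,w}:=\operatorname{conv}\{p_{w'}:\ w'\in W_j,\ \|w'-w\|\le5\cdot2^{-j}\}.$$
These polytopes have $O(1)$ vertices. Since $\pi$ is nonexpansive, $M_{j,w}$ has diameter $O(2^{-j})$. By Carathéodory's theorem each polytope is a union of $O(1)$ simplices, possibly of lower dimension. This gives a family satisfying (a).

For (b), suppose that $B(x,3\varepsilon)\subset S$ and that $x$ is not covered. Take a continuous partition of unity $\{\chi_{j,w}\}_{w\in W_j}$ on $\Sigma$ with $\chi_{j,w}$ supported in $B(w,2^{1-j})$, and put $\Pi_j:=\sum_w\chi_{j,w}p_w$. If $w\in W_j$ is within $2^{-j}$ of $y\in\Sigma$, then the segment $[\Pi_{j-1}(y),\Pi_j(y)]$ lies in $M_{j,w}$. Also $\Pi_0(\Sigma)\subset M_0$. Hence $\Pi_J$ is homotopic to a constant map in $\mathbb R^n\setminus\{x\}$.

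Now let $\nu(y):=y-\pi(y)$, so that $\|\nu(y)\|\ge1$ on $\Sigma$. Suppose $\|y-w\|\le2^{1-J}$. Since $\nu(w)^\top(\pi(y)-\pi(w))\le0$,
$$\nu(y)^\top(\pi(y)-\pi(w))\le(\nu(y)-\nu(w))^\top(\pi(y)-\pi(w))\le\tfrac14\|y-w\|^2\le\varepsilon.$$
The inclusion $B(x,3\varepsilon)\subset S$ gives $\nu(y)^\top(\pi(y)-x)\ge3\varepsilon\|\nu(y)\|$. Therefore
$$\nu(y)^\top(\Pi_J(y)-x)\ge2\varepsilon\|\nu(y)\|-\varepsilon>0,\qquad \nu(y)^\top(y-x)>0.$$
So the segment $[\Pi_J(y),y]$ avoids $x$ for every $y\in\Sigma$. The inclusion of $\Sigma$ in $\mathbb R^n\setminus\{x\}$ is then homotopic to a constant map. This is impossible because $\Sigma$ encloses $x$. □

## 4 A global method for piecewise convex functions

The method treats $f$ as if it were convex on each cell of a subdivision. A test on each cell either certifies a lower bound for $f$ or exposes a failure of convexity, which is then used to refine the subdivision. In this section $f\in\mathcal K_{n,m}$ and $2\le m\le n+1$.

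Two queried points $x,y$ form a *violation* if $\ell_x(y)>f(y)$ or $\ell_y(x)>f(x)$. Let $M$ be a simplex with barycentric coordinates $\beta_i$. Its *boxes* are the nonempty polytopes
$$\{x\in M:\ 2^{-(a_i+1)/2}\le\beta_i(x)\le2^{-a_i/2}\ \text{ for all }i\},$$
where the $a_i$ are integers between $0$ and $2\log_2(4(n+1)/\varepsilon)$. There are $O(L^{n+1})$ boxes, and each has $O(1)$ faces.

---

**Algorithm 1** Cell test

*Input:* A compact convex set $D\subset2B$ that contains a ball of radius $4\varepsilon$. The test is interrupted as soon as two of its queries form a violation.

*Step 1. Minimization:* Run the ellipsoid method for $f$ on $D$ with accuracy $\varepsilon$. Let $z$ be its output and $t:=f(z)$.

*Step 2. Projections:* For each $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $h\le9$ and each $w\in W$, run the ellipsoid method for $\|\cdot-w\|$ on $\{x\in D:f(x)\le t+h\}$, with $r=\varepsilon^2$ and accuracy $\varepsilon^2/10$. Let $p_{h,w}$ be its output.

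*Step 3. Skeletons:* For each $h$, build the simplices of Lemma 3.4 from $\{p_{h,w}\}_{w\in W}$. Query an $\varepsilon$-net of the $(m-2)$-skeleton of every box of every simplex.

---

**Algorithm 2** Global method

*Step 0. Initialization:* Set $Z\leftarrow\emptyset$.

*Step 1. Cells:* For each nonempty $T\subset Z$ with $|T|\le n$, choose a hyperplane $H_T\supset T$. The *cells* are the connected components of $\{x\in2B:\operatorname{dist}(x,H_T)\ge\varepsilon\text{ for all }T\}$.

*Step 2. Tests:* Apply Algorithm 1 to each cell that contains a ball of radius $4\varepsilon$. If no test is interrupted, return the best point queried.

*Step 3. Refinement:* Bisect the segment between a violating pair, always keeping a violating half, until its length is at most $\varepsilon^{n+1}$. Add one endpoint to $Z$ and go to Step 1.

---

In Algorithm 1, points outside $D$ are separated without a query, and a point of $D$ with $f(x)>t+h$ is separated by $g(x)$. Thus all queries lie in $D$. As long as there is no violation, the function
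$$\hat f:=\max\{\ell_q:\ q\text{ has been queried in this test}\}$$
is convex and 1-Lipschitz, with $\hat f(q)=f(q)$ and $g(q)\in\partial\hat f(q)$ at every queried point. The run is therefore also a run on $\hat f$, and Theorem 2.2 applies to it.

In particular, $S_h:=\{x\in D:\hat f(x)\le t+h\}$ contains $z+\frac\varepsilon4(D-z)$, and hence a ball of radius $\varepsilon^2$. So Step 2 is well defined. If $\pi_h$ is the projection onto $S_h$, then
$$t\le\min_D\hat f+\varepsilon,\qquad p_{h,w}\in S_h,\qquad\|p_{h,w}-\pi_h(w)\|\le\varepsilon.\tag{3}$$
The last bound follows from $\|p-\pi_h(w)\|^2\le\|p-w\|^2-\|\pi_h(w)-w\|^2$ for $p\in S_h$, since both distances on the right are at most $5$.

### 4.1 Analysis of the cell test

An uninterrupted test does not show that $f$ is convex on $D$. It does show that $f$ has no substantially lower values there.

**Proposition 4.1** *Algorithm 1 makes $O(\varepsilon^{-(n+m-3)/2}L^{n+3})$ queries. If it is not interrupted, then $f(x)\ge t-11\varepsilon$ whenever $B(x,3\varepsilon)\subset D$.*

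*Proof* Steps 1 and 2 make $O(|W|L^2)$ queries. Put $k:=m-2\le n-1$. The $k$-skeleton of a box of diameter $O(2^{-j})$ has an $\varepsilon$-net of size $O((2^{-j}/\varepsilon)^k)$. By Lemma 3.4(a), the number of queries in Step 3 is
$$O\Big(L^{n+2}\sum_{j=0}^J2^{j(n-1-k)}\varepsilon^{-k}\Big)=O\big(L^{n+3}\varepsilon^{-(n-1+k)/2}\big).$$

Suppose that the test is not interrupted, and form $\hat f$ from all its queries. Let $B(x,3\varepsilon)\subset D$. By (3), we have $2\varepsilon\le\hat f(x)-t+3\varepsilon\le4+3\varepsilon$. Hence one of the levels $h$ satisfies
$$h/2\le\hat f(x)-t+3\varepsilon\le h.\tag{4}$$
Then $B(x,3\varepsilon)\subset S_h$. By (3) and Lemma 3.4, $x$ lies in one of the simplices $M\subset S_h$.

Move $x$ a fraction $\varepsilon/4$ of the way to the barycenter of $M$. The resulting point $x'$ satisfies $\|x'-x\|\le\varepsilon$. Its barycentric coordinates are at least $\varepsilon/(4(n+1))$, so it belongs to a box $M'$.

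Any $y,y'\in M'$ satisfy $\beta_i(y)\ge\beta_i(y')/\sqrt2$ for all $i$. Thus $y=y'/\sqrt2+(1-1/\sqrt2)y''$ for some $y''\in M$. Every nonnegative concave function $\psi$ on $M$ therefore satisfies $\psi(y')\le\sqrt2\,\psi(y)$. For a queried point $q\in M'$, apply this to $t+h-\ell_q$ and then to $t+h-\hat f$:
$$t+h-\ell_q(x')\le\sqrt2\,\big(t+h-\hat f(q)\big)\le2\big(t+h-\hat f(x')\big).$$
Together with (4), this gives
$$\ell_q(x')\ge2\hat f(x)-2\varepsilon-t-h\ge t-8\varepsilon.$$
Proposition 3.1, applied to $f$ and $M'$, yields $f(x')\ge t-10\varepsilon$. Hence $f(x)\ge t-11\varepsilon$. □

### 4.2 Oracle complexity analysis

It remains to bound the number of refinements independently of $\varepsilon$.

**Theorem 4.1** *Let $2\le m\le n+1$ and $f\in\mathcal K_{n,m}$. Algorithm 2 returns an $O(\varepsilon)$-minimizer after $O(\varepsilon^{-(n+m-3)/2}L^{n+3})$ queries.*

*Proof* We first check that Step 3 is well defined. Let $z$ be the midpoint of $[x,y]$ and $d:=y-x$. If neither half is violating, then
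$$g(x)^\top d\le2(f(z)-f(x))\le g(z)^\top d\le2(f(y)-f(z))\le g(y)^\top d.$$
It follows that $g(x)^\top d\le f(y)-f(x)\le g(y)^\top d$, so $x,y$ is not a violation. Thus bisection succeeds, with $O(L)$ queries.

A violating segment meets a hyperplane of the family $\mathcal H$ in Lemma 3.2. So each point of $Z$ is within $\varepsilon^{n+1}$ of a member of $\mathcal H$. Cells are convex, so each new point lies in a cell. It is therefore at distance at least $\varepsilon$ from the affine hull of any $n$ or fewer earlier points.

Consequently, any $n+1$ points of $Z$ span a simplex of volume at least $\varepsilon^n/n!$. If they were all within $\varepsilon^{n+1}$ of one hyperplane, this volume would be $O(\varepsilon^{n+1})$, which is impossible for small $\varepsilon$. Hence $|Z|\le n2^m$. There are $O(1)$ tests in total, and Proposition 4.1 gives the query bound.

Let $x^*\in B$ be a global minimizer. The last round uses $O(1)$ hyperplanes $H_T$. By a volume comparison, some $x$ with $\|x-x^*\|=O(\varepsilon)$ is at distance at least $5\varepsilon$ from all of them. Then $B(x,4\varepsilon)$ lies in a cell. The test on that cell found a value $t\le f(x)+11\varepsilon=f^*+O(\varepsilon)$. □

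## 5 Global methods for piecewise star-convex functions

With star-convex pieces, a violation no longer points to a boundary between pieces, so Algorithm 2 does not apply. We give two other methods, both of which use function values only. Throughout, $x^*\in B$ is a global minimizer and $x_t:=(1-t)x+tx^*$.

### 5.1 Two pieces

Let $f\in\mathcal S_{n,2}$. We first replace the unknown halfspace by a ball whose center belongs to the known set $W$.

**Lemma 5.1** *There is $w\in W$ such that the ball $Y:=B(w,\|w-x^*\|)$ satisfies*
$$f(x_t)\le(1-t)f(x)+tf^*+\varepsilon,\qquad\forall x\in Y,\ \forall t\in[0,1].\tag{5}$$

*Proof* By Lemma 3.3, (1) holds on a halfspace $\{x:a^\top(x-x^*)\le0\}$ with $\|a\|=1$. Choose $w\in W$ within $\sqrt\varepsilon$ of the point where the ray from $x^*$ in direction $-a$ meets $\Sigma$. Then $w-x^*=-\mu a+v$, with $\mu\ge1$, $v\perp a$ and $\|v\|^2\le\varepsilon$. On $Y$ we have
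$$a^\top(x-x^*)\le\sqrt{\mu^2+\varepsilon}-\mu\le\varepsilon/2.$$
Apply (1) to the projection of $x$ onto the halfspace and use the Lipschitz bound. □

Fix this $w$, and note that $B(w,1)\subset Y\subset B(w,4)$. For a target value $c\in[f(0)-1,f(0)]$, define
$$\gamma:=\frac1{8n},\qquad\delta:=\frac{8\varepsilon}\gamma,\qquad\psi(x):=\log\max\Big\{1,\frac{f(x)-c}\delta\Big\}.$$
Then $0\le\psi\le L$ on $B(w,4)$. Call $x$ *low* if $f(x)<c+2\delta$. For an ellipsoid $E$, let $\bar\psi(E)$ be the mean of $\psi$ on $E$, and put
$$\Phi(E):=\bar\psi(E)-\gamma\log\operatorname{vol}E.$$

Set $\eta:=L^{-2}$ and $R:=16\eta^{-n}$. There is a family $\mathcal E$ of $L^{O(1)}$ ellipsoids with the following property: every ellipsoid in $RB$ with semi-axes at least $\eta$ contains a member of $\mathcal E$ with at least $(1-2\eta)^n$ times its volume. Indeed, given $b+GB$, round $b$ and $(1-\eta)G$ to a fixed grid so that
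$$\|b'-b\|+\|G'-(1-\eta)G\|\le\eta^2.$$
Then $b'+G'B\subset b+GB$, and all singular values of $G^{-1}G'$ are at least $1-2\eta$.

The *neighbors* of an ellipsoid $E$ are the images of the members of $\mathcal E$ under a fixed affine bijection from $B$ onto $E$.

**Lemma 5.2** *Let $c\ge f^*$. Let $E\subset Y$ be an ellipsoid in which low points occupy at most one tenth of the volume. Then some neighbor $E''\subset Y$ of $E$ satisfies $\Phi(E'')\le\Phi(E)-3\gamma/2$.*

*Proof* For $x\in Y$, (5) gives $e^{\psi(x_t)}\le\max\{1,(1-t)e^{\psi(x)}+\gamma/8\}$. Hence
$$\psi(x_t)\le\psi(x)+\gamma/8,\qquad\text{and}\qquad\psi(x_{1/2})\le\psi(x)-1/2\ \text{ if $x$ is not low}.\tag{6}$$
Work in the affine coordinates in which $E=B$.

If $\|x^*\|\le R$, take $E':=(E+x^*)/2\subset Y$. By (6),
$$\Phi(E')-\Phi(E)\le-\tfrac9{20}+\tfrac\gamma8+\gamma n\log2\le-2\gamma.$$

If $\|x^*\|>R$, let $e:=x^*/\|x^*\|$ and $\rho:=8\eta^{1-n}$. Let $U$ be the ellipsoid centered at $\rho e$ with semi-axis $\rho$ along $e$ and all other semi-axes $\eta$. Then $\operatorname{vol}U=8\operatorname{vol}B$. For $v\in U$, the number $t:=e^\top v/\|x^*\|$ lies in $[0,\eta]$, and
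$$v+(1-2\eta)B\subset tx^*+(1-t)B\subset Y.$$
Since $\psi\ge0$, (6) implies
$$\bar\psi\big(v+(1-2\eta)B\big)\le(1-2\eta)^{-n}\big(\bar\psi(E)+\gamma/8\big).$$
Average over $v\in U$ and exchange the two integrations. For some $z\in(1-2\eta)B$, the same bound holds for the mean on $E':=z+U\subset Y$. Therefore
$$\Phi(E')-\Phi(E)\le\gamma/8-\gamma\log8+O(\eta L).$$

In both cases $E'\subset RB$ and its semi-axes are at least $\eta$. It thus contains a neighbor $E''$ with $\Phi(E'')\le\Phi(E')+O(\eta L)$. The lemma follows because $\eta L\to0$. □

The radius of $Y$ is unknown, so membership in $Y$ cannot be tested. The selection rule in the next proof makes such a test unnecessary.

**Theorem 5.1** $\operatorname{Comp}(\mathcal S_{n,2},\varepsilon)=\widetilde O(\varepsilon^{-(n-1)/2})$.

*Proof* Given $w\in W$ and $c$, start from $E=B(w,1)$ and repeat the following at most $L^2$ times.

1. Estimate $\Phi$ on $E$, and on each neighbor contained in $B(w,4)$, from $\lceil L^4\rceil$ fresh uniform samples each.
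2. Call a neighbor *accepted* if its estimate is at least $\gamma$ below that of $E$. Stop if there is none.
3. Replace $E$ by an accepted neighbor $E'$ that minimizes $\max_{x\in E'}\|x-w\|$.

This search makes $L^{O(1)}$ queries. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\varepsilon$. Every estimate has error at most $\gamma/4$, and a low point is sampled whenever low points occupy more than one tenth of $E$.

Assume this event, let $w$ be as in Lemma 5.1, and let $c\ge f^*$. If $E\subset Y$ and no low point is sampled, Lemma 5.2 provides an accepted neighbor inside $Y$. Since $Y$ is a ball centered at $w$, the selected neighbor also lies inside $Y$. The true value of $\Phi$ drops by at least $\gamma/2$. Initially $\Phi\le L+O(1)$, while $\Phi\ge-O(1)$ for ellipsoids in $Y$. Hence a low point is sampled within $O(L)$ iterations.

Finally, bisect on $c$, starting from $[c_-,c_+]=[f(0)-1,f(0)]$. At the midpoint $c$, run the search for every $w\in W$. Set $c_+\leftarrow c$ if a low point is found, and $c_-\leftarrow c$ otherwise. With probability $1-O(\varepsilon L)$, we always have $c_-\le f^*$ and a queried value at most $c_++2\delta$. After $O(L)$ rounds this gives an $O(\varepsilon)$-minimizer, at a cost of $|W|L^{O(1)}$ queries. □

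### 5.2 At most $n+1$ pieces

The single ray supplied by Lemma 3.3 is already enough to beat grid search by a power of $\varepsilon$.

**Theorem 5.2** *If $m\le n+1$, then $\operatorname{Comp}(\mathcal S_{n,m},\varepsilon)=O(\varepsilon^{-n+1/n}L^3)$.*

*Proof* Let $x^*+se$, $s\ge0$, be the ray of Lemma 3.3, with $\|e\|=1$. Put $\phi(s):=f(x^*+se)-f^*$, so that $\phi(s)/s$ is nondecreasing. Set $\theta:=\varepsilon^{1/n}$ and $r:=\varepsilon/\theta$. We run two deterministic searches and return the best point queried.

The first queries an $\varepsilon$-net of the points of $2B$ that have some coordinate in $(r/\sqrt n)\mathbb Z$. Its size is $O(r^{-1}\varepsilon^{1-n})=O(\varepsilon^{-n+1/n})$. If $\phi(r)\le\varepsilon$, then the segment $[x^*,x^*+re]$ consists of $\varepsilon$-minimizers and meets this set. A $2\varepsilon$-minimizer is then found.

Suppose instead that $\phi(r)>\varepsilon$. Then $\theta s\le\phi(s)+\varepsilon$ for all $s\ge0$. For each direction in a $\theta/20$-net of the unit sphere, take the oriented lines in that direction through an $\varepsilon/20$-net of the unit ball of its orthogonal complement. There are $O((\theta\varepsilon)^{1-n})=O(\varepsilon^{-n+1/n})$ lines.

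One of these lines has a unit-speed parametrization $p$ with $\|p(s)-x^*-se\|\le(\varepsilon+\theta s)/20$ for $s\ge0$. Thus $F(s):=f(p(s))-f^*$ satisfies $|F(s)-\phi(s)|\le(\phi(s)+2\varepsilon)/20$. For $s\ge0$ and $0\le s'\le\max\{s/10,\varepsilon\}$, we have $\phi(s')\le\phi(s)/10+\varepsilon$, and hence
$$F(s')\le F(s)/8+2\varepsilon.\tag{7}$$

The second search has one phase for each $h=1,\frac12,\frac14,\dots$ with $h\ge8\varepsilon$. A phase starts with a queried value $t\le f^*+h$, initially $t=f(0)$. On each line, start at the point where it leaves $2B$. For $H=4,2,1,\dots,h$, query all points reached by a backward step of length $0$ or $1.1^i\varepsilon\le4$, $i\ge0$. Take the shortest step that reaches a value at most $t+H/2$. If there is none, leave this line until the next phase.

On the line $p$, we claim that at level $H$ the current parameter satisfies $0\le s\le4$ and $f(p(s))\le t+H$. This holds for $H=4$. If it holds at level $H$, then $F(s)\le2H$. The longest available step not exceeding $s$ leads to a parameter $s'$ as in (7), so
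$$F(s')\le H/4+2\varepsilon\le H/2.$$
That step qualifies. The shortest qualifying step therefore keeps the parameter nonnegative, which proves the claim.

At $H=h$ we have queried a value at most $f^*+h/2$, as the next phase requires. Over all phases, each line receives $O(L^3)$ queries. □

## 6 Lower bounds

Our hard instances hide a small depression in a fixed function. We use the following standard principle.

**Lemma 6.1** *Let $f_0\ge0$ be Lipschitz and let $f_\omega$ be a random member of $\mathcal F$. Suppose that $\min f_\omega<-\varepsilon$, that $f_\omega=f_0$ outside a closed set $D_\omega$, and that $\Pr[x\in D_\omega]\le p$ for every $x$. Then $\operatorname{Comp}(\mathcal F,\varepsilon)\ge2/(3p)-1$.*

*Proof* Let the oracle return the Clarke subgradient of least norm. Fix the random choices of a method with $N$ queries and run it on $f_0$. With probability at least $1-(N+1)p$, its queries and its output all avoid $D_\omega$. In that case the run on $f_\omega$ is identical, and the output is not an $\varepsilon$-minimizer. Averaging over the random choices gives $(N+1)p\ge2/3$. □

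### 6.1 Convex pieces

We place the depression where a polyhedral cone cuts slightly into the unit ball.

**Theorem 6.1** *If $2\le m\le n+1$, then $\operatorname{Comp}(\mathcal K_{n,m},\varepsilon)=\Omega(\varepsilon^{-(n+m-3)/2})$. If $m\ge n+2$, then $\operatorname{Comp}(\mathcal K_{n,m},\varepsilon)=\Omega(\varepsilon^{-n})$.*

*Proof* Let $f_0(x):=\max\{\|x\|-1,0\}$. Given 1-Lipschitz affine functions $b_0,\dots,b_k$, define
$$P:=\{x:\max_ib_i(x)\le0\},\qquad f(x):=\max\big\{\|x\|-1,\ \min\{0,\max_ib_i(x)\}\big\}.$$
The function $f$ is 1-Lipschitz and coercive. It is convex on $P$, and it equals the convex function $f_0$ on each halfspace $\{b_i\ge0\}$. Thus $f\in\mathcal K_{n,k+2}$. Moreover, $f=f_0$ outside $D:=P\cap B$. Put $\delta:=8n\varepsilon$.

For $k=m-2\le n-1$, take $b_i(x):=-x_i$ for $1\le i\le k$, and
$$b_0(x):=(x_1+\dots+x_k-x_n+1-\delta)/\sqrt n.$$
Consider the point with $x_1=\dots=x_k=2\varepsilon$, $x_n=1-\delta/2$ and all other coordinates zero. There $f\le-2\varepsilon$.

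On $D$ we have $x_n\ge1-\delta$ and $0\le x_i\le\delta$ for $i\le k$. The remaining $n-1-k$ coordinates are at most $\sqrt{2\delta}$ in absolute value. Hence $D$ occupies a fraction $O(\delta^{k+(n-1-k)/2})$ of every sphere centered at the origin. Apply Lemma 6.1 to a uniformly random rotation of $f$.

For $m\ge n+2$, choose $z$ uniformly in $\frac12B$. Take $b_i(x):=z_i-x_i$ for $1\le i\le n$, and $b_0(x):=(\sum_i(x_i-z_i)-\delta)/\sqrt n$. Then $f\le-2\varepsilon$ at $z+2\varepsilon(1,\dots,1)$, and $D\subset B(z,\delta)$. Lemma 6.1 applies with $p=O(\varepsilon^n)$. □

Combining this with (2) and Theorems 4.1 and 5.1, we obtain the matching bounds.

**Corollary 6.1** *For fixed $n,m\ge2$:*

a) *$\operatorname{Comp}(\mathcal K_{n,m},\varepsilon)=\widetilde\Theta(\varepsilon^{-(n+m-3)/2})$ if $m\le n+1$;*

b) *$\operatorname{Comp}(\mathcal S_{n,2},\varepsilon)=\widetilde\Theta(\varepsilon^{-(n-1)/2})$;*

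c) *both classes have complexity $\Theta(\varepsilon^{-n})$ if $m\ge n+2$.*

### 6.2 Star-convex pieces can be harder

Parts (b) and (c) might suggest that the two classes always have the same exponent. They do not.

**Theorem 6.2** *There is an absolute constant $C$ such that, for every $n\ge12$,*
$$\operatorname{Comp}(\mathcal S_{n,n},\varepsilon)=\Omega\big(\varepsilon^{-(n-1-C/\log n)}\big).$$
*For large $n$, this exponent exceeds the exponent $n-3/2$ of $\mathcal K_{n,n}$.*

We build a Lipschitz function with many zeros, each at the apex of a thin cone on which the function is convex. We then extend it homogeneously, a standard source of star-convex functions [10]. The recursion is inspired by the self-affine point–line configurations of Logunov and Zakharov [12]. A loss of order $1/\log n$ also appears in the configurations of [9]. No result of these two papers is used.

Set
$$k:=n-2,\qquad\tau:=1/k,\qquad\delta:=\tau/100,\qquad\sigma:=\delta/4.$$
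Write points of $\mathbb R^k\times\mathbb R$ as $z=(u,y)$. Lipschitz constants on this space refer to the maximum norm. Let $d_1(u)\le\dots\le d_k(u)$ be the distances of the coordinates of $u$ to $\mathbb Z$, in increasing order, and put
$$\chi:=\min\{1,\ d_1/\delta,\ (d_2-d_1)/\delta,\ (\tfrac12-d_k)/\delta\}.$$

Where $\chi(u)>0$, define $v(u)\in\mathbb R^k$ as follows. The sign of $v_i(u)$ points away from the integer nearest to $u_i$. Its absolute value is $1$ for the coordinate attaining $d_1$, and $2$ for the others. Thus $v$ is locally constant. Let
$$T_v(u,y):=\Big(\frac{u-yv}\delta,\frac y\tau\Big),\qquad A:=\{u:\ \delta\le d_1\le2\delta,\ d_2\ge3\delta,\ d_k\le\tfrac12-\tau\}.$$
Starting from $G_0:=0$, $\Gamma_0:=\mathbb R^{k+1}$ and $V_0:=0$, define
$$\begin{aligned}G_j(z)&:=\max\{d_1(u)-3\delta,\ \sigma\chi(u)G_{j-1}(T_{v(u)}z)\},\\ \Gamma_j&:=\{z:\ u\in A,\ T_{v(u)}z\in\Gamma_{j-1}\},\\ V_j(z)&:=v(u)+\tfrac1{100}V_{j-1}(T_{v(u)}z),\qquad z\in\Gamma_j.\end{aligned}$$
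The second term in $G_j$ is read as zero where $\chi=0$. Note that $\|V_j\|_\infty\le3$. For $z\in\Gamma_j$, consider the cone
$$P_j(z):=\{z+s(V_j(z)+\xi,1):\ s\ge0,\ \|\xi\|_\infty\le100^{-j}\}.$$
We call $s$ the *height* of a point in this cone.

**Lemma 6.2** *For every $j\ge1$, the following statements hold.*

a) *$G_j$ is 1-Lipschitz and $0\le G_j\le1/2$.*

b) *For every $y$, the set $\{u\in[0,1]^k:(u,y)\in\Gamma_j\}$ has measure at least $2000^{-j}$.*

c) *For $z\in\Gamma_j$, we have $G_j=\max\{0,\varphi\}$ on $P_j(z)\cap\{s\le1/10\}$, where $\varphi$ is convex and 1-Lipschitz with $|\varphi|\le1/2$. Moreover, $\varphi\le-\sigma^j$ for $s\le\tau^j/200$, and $\varphi>0$ for $s\ge\tau^j/20$.*

d) *If a point lies in $P_j(z)$ and $P_j(z')$, with height at most $\tau^j/20$ in both, then $V_j(z)=V_j(z')$.*

*Proof* We use induction on $j$.

(a) The bounds on $G_j$ are clear. The function $\chi$ is $2/\delta$-Lipschitz and each $T_v$ is $3/\delta$-Lipschitz. On $\{\chi>0\}$, the second term in $G_j$ is therefore locally Lipschitz with constant $\sigma(1/\delta+3/\delta)=1$. This term is continuous and vanishes elsewhere, so it is 1-Lipschitz.

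(b) All the sets involved are $\mathbb Z^k$-periodic in $u$. The set $A$ is a union of cubes of the grid $\delta\mathbb Z^k$. Since $k\ge10$, its density is
$$2k\delta(1-2\tau-6\delta)^{k-1}\ge\tfrac1{50}(1-3/k)^k\ge\tfrac1{2000}.$$
On each of these cubes $v$ is constant, and $u\mapsto(u-yv)/\delta$ maps the cube onto a unit cube. Hence the densities multiply.

(c) Let $z=(u,y)\in\Gamma_j$ and $T:=T_{v(u)}$. The map $T$ sends $P_j(z)$ onto $P_{j-1}(Tz)$ and divides heights by $\tau$. Each direction $V_j(z)+\xi$ is within $1/10$ of $v(u)$ in every coordinate.

Consider heights $s\le1/10$. The coordinate that attains $d_1$ at the apex is at distance between $\delta+0.9s$ and $2\delta+1.1s$ from $\mathbb Z$. Every other coordinate is at distance at least $\min\{3\delta+1.9s,\,0.29\}$. Thus $a:=d_1-3\delta$ is affine on this part of the cone, and
$$a\le-\sigma\ \text{ for }s\le\tau/200,\qquad a>\sigma\ \text{ for }\tau/20\le s\le1/10.\tag{8}$$
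For $s\le\tau/10$ we also have $d_2-d_1\ge\delta$ and $d_k\le\frac12-\tau+2.1s\le\frac12-\delta$. At these heights, therefore, $\chi=1$ and $v=v(u)$.

For $j=1$, take $\varphi:=a$. For $j>1$, let $\varphi'$ be the function already constructed on $P_{j-1}(Tz)$. Put
$$\varphi:=\max\{a,\ \sigma\varphi'\circ T\}\ \text{ for }s\le\tau/10,\qquad\varphi:=a\ \text{ for }\tau/20\le s\le1/10.$$
By (8), the two convex formulas agree on their overlap, so $\varphi$ is convex. The other assertions follow from (8), the recursion for $G_j$, and the properties of $\varphi'$.

(d) By the proof of (c), $v$ takes the same value at both apexes and at the common point. Apply the corresponding map $T_v$ and use induction, starting from $V_0=0$. □

*Proof of Theorem 6.2* Fix $j\ge1$ and write $x=(z,\lambda)=(u,y,\lambda)\in\mathbb R^n$. Set
$$\rho:=\frac{\sigma^j}{400(k+1)},\qquad\beta(x):=\max\{\|u\|_\infty,100|y|\}-2\lambda.$$
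Let $\hat G(x):=\max\{\beta(x),\lambda G_j(z/\lambda)\}$ for $\lambda>0$, and $\hat G(x):=\beta(x)$ for $\lambda\le0$. This function is nonnegative and positively homogeneous. Define
$$f_0(x):=\max\{\hat G(x),\lambda-2\}+\frac\rho{4\sqrt n}\|x\|.$$
The origin is the unique minimizer of $f_0$, and $f_0(tx)\le tf_0(x)$ for $t\in[0,1]$. Hence $f_0$ meets the requirements of Definition 2.1 on every closed convex set containing the origin.

*The hidden piece.* Choose $\zeta=(u_0,y_0)$ uniformly from $\Gamma_j\cap([0,1]^k\times[0,1/100])$. Let $\varphi$ be the function of Lemma 6.2(c) for $\zeta$. Define
$$s(x):=y-\lambda y_0,\qquad\xi(x):=u-\lambda u_0-s(x)V_j(\zeta),$$
$$b_i:=\rho-\xi_i\quad(1\le i\le k),\qquad b_0:=\rho+\xi_1+\dots+\xi_k-400^{-j}s.$$
The polyhedron $P:=\{\max_ib_i\le0\}$ does not contain the origin. If $x\in P$ and $\lambda>0$, then $z/\lambda$ lies in $P_j(\zeta)$ at height $s(x)/\lambda$. On $P$, let
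$$\hat\varphi(x):=\begin{cases}\max\{\beta(x),\ \lambda\varphi(z/\lambda)\},&\text{if }\lambda>0\text{ and }s(x)\le\lambda/10,\\ \beta(x),&\text{otherwise.}\end{cases}$$

Both $\hat G$ and $\hat\varphi$ equal $\beta$ on the open set $\{\beta>\lambda/2\}$. This set contains every point of $P$ with $\lambda\le0$ or $s(x)\ge\lambda/10$. Since the perspective of a convex function is convex, $\hat\varphi$ is locally convex on $P$, and hence convex. Also $\hat G=\max\{0,\hat\varphi\}$ on $P$. Outside the open set we have $\|z\|_\infty\le3\lambda$, so both functions are Lipschitz with constants independent of $j$.

Now let $f_\zeta:=f_0$ outside $P$, and
$$f_\zeta:=\max\{\hat\varphi,\ b_0,\dots,b_k,\ \lambda-2\}+\frac\rho{4\sqrt n}\|x\|\qquad\text{on }P.$$
The two formulas agree where $\max_ib_i=0$. Thus $f_\zeta$ is Lipschitz, uniformly in $j$ and $\zeta$. It equals $f_0$ on each of the $k+1$ halfspaces $\{b_i\ge0\}$, all of which contain the origin. It is convex and coercive on $P$. Hence $f_\zeta$ is PWSC with $k+2=n$ pieces.

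*Depth and size of the depression.* At the point with $\lambda=1$, $s=\tau^j/200$ and all $\xi_i=2\rho$, every $b_i$ equals $-\rho$. At that point we also have $\varphi\le-\sigma^j$, $\beta\le-1/2$ and $\|x\|\le2\sqrt n$. Therefore $\min f_\zeta\le-\rho/2$.

We have $f_\zeta=f_0$ outside the closed set
$$D_\zeta:=\{x\in P:\ \hat\varphi(x)\le0,\ \lambda\le2\}\subset[-4,4]^n.$$
If $x\in D_\zeta$, then $\lambda>0$, and $z/\lambda$ has height at most $\tau^j/20$ by Lemma 6.2(c). By Lemma 6.2(d), the point $x$ then determines $V:=V_j(\zeta)$. Consequently $\zeta$ belongs to
$$\{z/\lambda-(s'V+\xi',s'):\ 0\le s'\le\tau^j,\ \|\xi'\|_\infty\le\sigma^j\},$$
a set of measure $\tau^j(2\sigma^j)^k$. Lemma 6.2(b) now gives
$$\Pr[x\in D_\zeta]=O\big((2000\,\tau\sigma^k)^j\big),\qquad\forall x\in\mathbb R^n.$$

*Conclusion.* Rescale the argument and the values by constants depending only on $n$, so that every $f_\zeta$ belongs to $\mathcal S_{n,n}$. Then $\min f_\zeta\le-c\sigma^j$ for some $c=c(n)>0$. Take the largest $j$ with $c\sigma^j>\varepsilon$. Lemma 6.1 gives a lower bound with exponent
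$$k+\frac{\log(k/2000)}{\log(400k)}=n-1-\frac{\log(800000)}{\log(400(n-2))}.$$
This proves the theorem. □

## 7 Final remark

For convex pieces, the cost of not knowing the pieces is now determined up to logarithmic factors, in every fixed dimension $n\ge2$ and for every fixed number of pieces. For star-convex pieces it is determined when $m=2$ and when $m\ge n+2$. Theorem 5.2 shows that $n+2$ is exactly the number of pieces at which the structure stops improving on grid search.

The exponent of $\mathcal S_{n,m}$ for $3\le m\le n+1$ remains open. By Theorem 6.2 it is not always $(n+m-3)/2$, although our unoptimized constants separate the two classes only in very high dimension. We do not know the least $m$ for which they differ in some dimension. The first case to decide is whether three star-convex pieces have exponent $n/2$.
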